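\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bde}{\bm{\delta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\W}{\bm{W}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}
\title{A Gibbs Sampler of Optimal Order for Poisson Regression\\ with the Approximate Identity Link}
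\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamura (2024) introduced the link function $\la(\xi)=(\xi+\sqrt{\xi^2+4})/2$ so that Bayesian Poisson regression has an exact Gibbs sampler with a normal update of the coefficients.
We determine how fast a sampler of this kind can be, over all links and all choices of latent variables.
If the Poisson means range over a factor $M$, the worst-case relaxation time is at least $\{1/2-o(1)\}\log M$ for every smooth increasing link, and at least $M^{1/3-o(1)}$ for every log-concave one.
For Hamura's algorithm it is at least $M^2/2$ when the mean is $M$.
We prove a new normal mixture identity for $\la$ and obtain from it a sampler without tuning parameters whose large-sample relaxation time is at most $\{6+o(1)\}\log M$.
The upper bounds are nonasymptotic and their constants do not depend on the design or the dimension, even though the posterior need not be log-concave.
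\end{abstract}

\section{Introduction}
\label{sec:introduction}
Probit and logistic regression models can be fitted by Gibbs samplers in which the coefficients are conditionally normal (Albert and Chib (1993), Polson, Scott and Windle (2013)).
These samplers are exact, need no tuning, and fit easily into larger Gaussian hierarchies.
Poisson regression with the exponential link has no such sampler in general, because its likelihood can decay faster than any normal mixture.
The available substitutes approximate the likelihood (Fr\"uhwirth-Schnatter and Wagner (2006)) or add a Metropolis--Hastings step (Duan, Johndrow and Dunson (2018), D'Angelo and Canale (2023)).
Gardini, Greco and Trivisano (2025) showed that the approximation can lead to a visibly wrong stationary distribution.

Hamura (2024) proposed changing the link instead.
That paper gave an exact sampler for an approximate identity link and proved geometric ergodicity for fixed data, leaving open how the rate depends on the data.
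The binary case shows that this dependence matters.
The P\'olya-Gamma sampler is uniformly ergodic (Choi and Hobert (2013)) and yet very slow for imbalanced data (Johndrow, Smith, Pillai and Dunson (2019)).
Quantitative upper bounds for the binary samplers are due to Lee and Zhang (2024) and Ascolani and Zanella (2025).
We know of no comparable result for an exact normal augmentation of a Poisson model, and of no lower bound that is uniform over links.

This paper treats the link and the latent variables as objects to be optimized.
When the means range over a factor $M$, we show that the best worst-case relaxation time is of order $\log M$.
The approximate identity link attains this order, while no log-concave link, such as the softplus function, comes close.
Hamura's latent variables do not attain it, and we replace them by new ones that reduce the relaxation time from at least $M^2/2$ to at most about $6\log M$.
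The lower and upper bounds differ asymptotically by a factor of $12$ over all links, and by a factor of $3$ for the approximate identity link itself.

The mixture identity is stated in Section \ref{subsec:prelim}.
Section \ref{sec:Po} contains the algorithm and the upper bounds, and Section \ref{sec:general} the lower bounds.
All proofs are in the Supplementary Materials.

\subsection{Preliminaries}
\label{subsec:prelim}
Let $\rho(\xi)=\sqrt{\xi^2+4}$ and $\la(\xi)=\{\xi+\rho(\xi)\}/2$.
Then
\[
\la-1/\la=\xi,\qquad \la+1/\la=\rho,\qquad \la'=\la/\rho,\qquad |\rho'|\le1,\qquad \la\ge1+\xi/2 .
\]
We write $\phi$ for the standard normal density, $\log_+\xi=\log\max(\xi,1)$, and $\|\bm v\|_{\bm A}^2=\bm v^\top\bm A\bm v$.
Inequalities between symmetric matrices are in the positive semidefinite order.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

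An \emph{exact normal augmentation} of a posterior $\pi$ is a joint distribution of $(\bbe,\theta)$ under which $\bbe\sim\pi$ and $\bbe\mid\theta$ is normal.
Drawing $\theta\mid\bbe$ and then $\bbe\mid\theta$ defines a positive self-adjoint Markov operator $P$ on $L^2(\pi)$; see Liu, Wong and Kong (1994).
Its \emph{relaxation time}, the reciprocal of its spectral gap, is
\begin{equation}
T=\sup_{F}\frac{\Var\{F(\bbe)\}}{E[\Var\{F(\bbe)\mid\theta\}]}, \label{eq:T}
\end{equation}
where $F$ ranges over the nonconstant elements of $L^2(\pi)$.
Each iteration multiplies the $\chi^2$ divergence from $\pi$ by at most $(1-1/T)^2$.

Like Hamura (2024), we handle the factor $e^{-\la}$ of the likelihood by the inverse Gaussian integral
\begin{equation}
e^{-b}=\int_0^\infty(2\pi v^3)^{-1/2}\exp\Big(-\frac1{2v}-\frac{b^2v}2\Big)dv,\qquad b>0. \label{eq:IG}
\end{equation}
The normalized integrand is the density of $\mathrm{IGauss}(1/b,1)$, which has mean $1/b$.
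For the factor $\la^y$ we use the following new identity.

\begin{thm}
\label{thm:identity}
For $z,\si>0$, let $q=\si e^{z^2/6}$ and $h(z,\si)=(4/9)z^3e^{z^2/3}(1+4q^2)e^{-2q^2}$.
Then, for all $\xi\in\bbR$,
\begin{equation}
\la(\xi)=\int_0^\infty\!\!\int_0^\infty\phi(z-\si\xi)\,h(z,\si)\,dz\,d\si. \label{eq:identity}
\end{equation}
Let $\mathrm{HB}(\xi)$ be the distribution of $(z,\si)$ with density $\phi(z-\si\xi)h(z,\si)/\la(\xi)$.
It can be sampled by rejection with at most $24$ proposals on average, and $\omega(\xi)=E[\si^2\mid\xi]$ satisfies
\begin{equation}
\omega(\xi)\le\big(\sqrt{6\log_+\xi}+C\big)^2\big/\rho(\xi)^2. \label{eq:omega}
\end{equation}
\end{thm}

The letters HB stand for heat ball: the identity was suggested by the mean value formula of Watson (1973) for the heat equation and by the method of images (Lerche (1986)).
Its value lies in (\ref{eq:omega}).
For large $\xi$, one count carries information of about $1/\xi^2$ on $\xi$.
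In Hamura's representation it adds about $1/2$ to the conditional precision of $\xi$, which makes the steps far too short.
In (\ref{eq:identity}) it adds at most about $6(\log\xi)/\xi^2$.

\section{The Approximate Identity Case}
\label{sec:Po}
\subsection{The model and the algorithm}
\label{subsec:model}
Let $\X=(\x_1,\dots,\x_n)^\top$ be a nonzero $n\times p$ matrix and let $n_1,\dots,n_n>0$ be known exposures.
With $\xi_i=\x_i^\top\bbe$ and $\bPsi$ positive definite, the model is
\[
\bbe\sim\mathrm N_p(\bmu,\bPsi^{-1}),\qquad y_i\mid\bbe\sim\mathrm{Po}(n_i\la(\xi_i))\quad\text{independently for }i=1,\dots,n .
\]
Let $\pi$ be the posterior.
The $i$th likelihood factor is proportional to $\la(\xi_i)^{y_i}e^{-n_i\xi_i/2}e^{-n_i\rho(\xi_i)/2}$.
We apply (\ref{eq:identity}) to each of the $y_i$ copies of $\la(\xi_i)$, and (\ref{eq:IG}) with $b=n_i\rho(\xi_i)/2$.
The logarithm of the resulting integrand is quadratic in $\xi_i$, which gives an exact normal augmentation.

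\begin{algo}
\label{algo:Po}
One iteration consists of two steps.
\begin{itemize}
\item Independently for $i=1,\dots,n$,
\begin{itemize}
\item draw $(z_{i,j},\si_{i,j})\sim\mathrm{HB}(\xi_i)$ independently for $j=1,\dots,y_i$,
\item draw $v_i\sim\mathrm{IGauss}(2/\{n_i\rho(\xi_i)\},1)$, and
\item set $u_i=\sum_jz_{i,j}\si_{i,j}$ and $w_i=\sum_j\si_{i,j}^2+n_i^2v_i/4$.
\end{itemize}
\item With $\W=\mathrm{Diag}(w_1,\dots,w_n)$ and $\bm\Sigma=(\bPsi+\X^\top\W\X)^{-1}$, draw
\[
\bbe\sim\mathrm N_p\Big(\bm\Sigma\Big\{\bPsi\bmu+\sum_{i=1}^n(u_i-n_i/2)\x_i\Big\},\ \bm\Sigma\Big).
\]
\end{itemize}
\end{algo}

Hamura's algorithm has the same second step.
Its first step draws $u_i$ from the gamma distribution with shape $y_i$ and rate $2/\la(\xi_i)$, draws $v_i\sim\mathrm{IGauss}(1/\{(n_i/2+u_i)\rho(\xi_i)\},1)$, and sets $w_i=(n_i/2+u_i)^2v_i$.

\subsection{The spectral gap}
\label{subsec:gap}
Suppose that the data are generated at $\bbe=\bbe^*$.
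Write $\xi_i^*=\x_i^\top\bbe^*$, $\la_i^*=\la(\xi_i^*)$, $\rho_i^*=\rho(\xi_i^*)$, and $m_i=n_i\la_i^*$.
Define
\[
\bH=\bPsi+\sum_{i=1}^n\frac{m_i}{\rho_i^{*2}}\x_i\x_i^\top,\qquad
\ka=\max_{i}\frac{\|\x_i\|_{\bH^{-1}}}{\rho_i^*}.
\]
Here $\bH$ is the prior precision plus the Fisher information, and $\ka$ is the largest of the approximate standard errors of the $\log\la(\xi_i)$.
For $0<\ep<1$, let
\[
D=p\log\Big\{n\Big(e+\sum_{i=1}^nm_i\Big)\Big\}+\frac{\log(en/\ep)}{\min(1,n_1,\dots,n_n)}+\|\bbe^*-\bmu\|_{\bPsi}^2+\max_i\frac{\|\x_i\|_{\bPsi^{-1}}^2}{\rho_i^{*2}} .
\]
The last two terms measure how badly centered and how diffuse the prior is.

\begin{thm}
\label{thm:gap}
There are absolute constants $c_0,C>0$ with the following property.
Suppose that $M\ge4$, that $2\le\la_i^*\le M$ for all $i$, and that $\ka^2D\le c_0$.
Then, with probability at least $1-\ep$, the relaxation time of Algorithm \ref{algo:Po} satisfies
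\[
T\le\big(6+C\ka\sqrt D\big)\log M+C\sqrt{\log M}.
\]
\end{thm}

Zero counts and rank-deficient designs are allowed.
The lower limit $2$ fixes the scale of the link: with $n_i=m_0/2$, the theorem covers means between $m_0$ and $m_0M/2$, for any $m_0>0$.
Suppose that $p$, $\bbe^*$, the prior, and a common exposure are fixed, that the $\x_i$ are bounded, and that the eigenvalues of $\X^\top\X/n$ are bounded away from zero.
Then $\ka^2D=O(n^{-1}\log n)$ for $\ep=1/n$.
More generally, if $n_i=1$ and the leverages $m_i\|\x_i\|^2_{\bH^{-1}}/\rho_i^{*2}$ are $O(p/n)$, the condition holds for $\ep=1/n$ when $p^2\log(nM)=o(n)$ and the two prior terms are $o(n/p)$.

The proof bounds the Fisher information that the latent variables carry on $\bbe$ and combines this bound with a weighted Poincar\'e inequality for $\pi$.
For additive normal noise, the corresponding bound on maximal correlation is in Theorem 1.1 of Klartag and Ordentlich (2024).
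The main difficulty is that $\log\la$ is convex on $(-\infty,0)$.
We use log-concavity only on an ellipsoid around $\bbe^*$.
Outside it we use a Lyapunov argument in the manner of Bakry, Barthe, Cattiaux and Guillin (2008), in a metric adapted to (\ref{eq:omega}).

\subsection{Models with many parameters}
\label{subsec:many}
The condition $\ka^2D\le c_0$ can fail for random effects models with $p\ge n$.
If all counts are moderately large, the same rate holds from a warm start, up to a small remainder, for every design and every normal prior.

\begin{thm}
\label{thm:many}
Let $\cK=\{\bbe:\ y_i/2\le n_i\la(\x_i^\top\bbe)\le2y_i\text{ for all }i\}$.
\begin{itemize}
\item[(i)] Suppose that $y_i\ge4n_i$ for all $i$, and let $M=\max_iy_i/n_i$.
If the initial distribution $\nu$ satisfies $d\nu/d\pi\le\Gamma$, then Algorithm \ref{algo:Po} satisfies, for $t=0,1,2,\dots$,
\[
\chi^2(\nu P^t\,\|\,\pi)\le\Gamma\exp\Big(-\frac{t}{6\log M+C\sqrt{\log M}}\Big)+\Gamma^2\pi(\cK^c).
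\]
\item[(ii)] For $0<\ep<1$, the set of data vectors for which both $\min_iy_i\ge6\log(2n/\ep^2)$ and $\pi(\cK^c)>\ep$ has prior predictive probability at most $\ep$.
\end{itemize}
\end{thm}

\subsection{Computational cost}
An iteration of Algorithm \ref{algo:Po} uses $n+\sum_iy_i$ latent draws, as does the approximate sampler of Fr\"uhwirth-Schnatter and Wagner (2006), whereas Hamura's algorithm uses $2n$.
The gain in total work is therefore smaller than the gain in iterations.
For a large sample with unit exposures and common mean $M$, Theorems \ref{thm:gap} and \ref{thm:lower} show that the number of latent draws per relaxation time falls from at least order $nM^2$ to $O(nM\log M)$.
The number of normal updates falls from at least order $M^2$ to $O(\log M)$.
We do not know whether $(u_i,w_i)$ can be drawn at a cost independent of $y_i$.

\section{The General Link Case}
\label{sec:general}
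In this section, $\La\colon\bbR\to(0,\infty)$ is any continuously differentiable function with $\La'>0$.
For worst-case lower bounds it is enough to consider the intercept-only model, in which $y_1,\dots,y_n\sim\mathrm{Po}(\La(\beta))$ independently and $\beta\in\bbR$ has a fixed normal prior.
A common exposure can be absorbed into $\La$.
Let $\beta^*$ be the true value and $\La^*=\La(\beta^*)$.
The Fisher information and the Kullback--Leibler divergence are
\[
I^*=\frac{\La'(\beta^*)^2}{\La^*},\qquad\mathrm{KL}(\xi)=\La(\xi)-\La^*-\La^*\log\frac{\La(\xi)}{\La^*},
\]
and we define
\[
R_\La(\beta^*)=\sup_{\xi\ne\beta^*}\frac{2\,\mathrm{KL}(\xi)}{I^*(\xi-\beta^*)^2}\in[1,\infty].
\]
Thus $I^*R_\La(\beta^*)$ is the curvature of the sharp quadratic majorizer of $\mathrm{KL}$ at $\beta^*$, in the sense of de Leeuw and Lange (2009).

\begin{thm}
\label{thm:lower}
Fix $0<R<R_\La(\beta^*)$.
With probability tending to one as $n\to\infty$, every exact normal augmentation of the posterior has $T\ge R$.
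If $\La=\la$, then with probability tending to one Hamura's algorithm has $T\ge\la(\beta^*)^2/2$.
\end{thm}

The augmentation may depend on the data and the prior in any way, and it need not factor over observations.
The slowness comes from steps that are short relative to the posterior, the mechanism that Johndrow et al.\ (2019) identified for two binary samplers.
Here a single distant point of low posterior density forces almost all normal components to be narrow.
Samplers with a Metropolis--Hastings correction are outside the scope of the theorem.

It remains to minimize over the link, which may itself depend on the range of the means.

\begin{thm}
\label{thm:minimax}
Suppose that the range of $\La$ contains $[m_0,m_0M]$, where $m_0>0$ and $M\ge4$.
Let $\overline R=\sup\{R_\La(\beta^*):\ m_0\le\La(\beta^*)\le m_0M\}$.
\begin{itemize}
\item[(i)] We have $\overline R\ge\{1/2-o(1)\}\log M$ as $M\to\infty$, uniformly in $\La$ and $m_0$.
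\item[(ii)] If $\log\La$ is concave, then $\overline R^{\,3}\ge(M-1-\log M)/\{2(\log M)^4\}$.
\end{itemize}
\end{thm}

Theorem \ref{thm:gap}, with $n_i=m_0/2$ and with $2M$ in place of $M$, applies to the same range of means.
Hence the smallest worst-case large-sample relaxation time, over all links and all exact normal augmentations, lies between
\[
\{1/2-o(1)\}\log M\qquad\text{and}\qquad\{6+o(1)\}\log M .
\]
For $\La=\la$ and $\la(\beta^*)=M$, taking $\xi=0$ gives $R_\la(\beta^*)>2(\log M-1)$.
So for this link Algorithm \ref{algo:Po} is asymptotically within a factor of $3$ of the best augmentation.
We have not determined the exact constants.

If the Poisson log-likelihood $y\log\La-\La$ is concave for every count $y$, then $\log\La$ is concave.
Part (ii) therefore shows that a logarithmic relaxation time requires giving up a concave log-likelihood.
The heavy left tail of $\la$ is what allows it to escape this polynomial lower bound.

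\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Albert, J.H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.}, 88.
\item Andrieu, C., Lee, A., Power, S. and Wang, A.Q. (2022). Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.}, 50.
\item Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
\item Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.}, 13.
\item Bobkov, S.G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10.
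\item Choi, H.M. and Hobert, J.P. (2013). The Polya-Gamma Gibbs sampler for Bayesian logistic regression is uniformly ergodic. \emph{Electron. J. Stat.}, 7.
\item D'Angelo, L. and Canale, A. (2023). Efficient posterior sampling for Bayesian Poisson regression. \emph{J. Comput. Graph. Statist.}, 32.
\item de Leeuw, J. and Lange, K. (2009). Sharp quadratic majorization in one dimension. \emph{Comput. Statist. Data Anal.}, 53.
\item Duan, L.L., Johndrow, J.E. and Dunson, D.B. (2018). Scaling up data augmentation MCMC via calibration. \emph{J. Mach. Learn. Res.}, 19.
\item Fr\"uhwirth-Schnatter, S. and Wagner, H. (2006). Auxiliary mixture sampling for parameter-driven models of time series of counts with applications to state space modelling. \emph{Biometrika}, 93.
\item Gardini, A., Greco, F. and Trivisano, C. (2025). A note on auxiliary mixture sampling for Bayesian Poisson models. arXiv:2502.04938.
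\item Hamura, Y. (2024). An approximate identity link function for Bayesian generalized linear models. arXiv:2410.10618.
\item Johndrow, J.E., Smith, A., Pillai, N. and Dunson, D.B. (2019). MCMC for imbalanced categorical data. \emph{J. Amer. Statist. Assoc.}, 114.
\item Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.
\item Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv preprint.
\item Lerche, H.R. (1986). \emph{Boundary Crossing of Brownian Motion}. Springer.
\item Liu, J.S., Wong, W.H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika}, 81.
\item Polson, N.G., Scott, J.G. and Windle, J. (2013). Bayesian inference for logistic models using P\'olya-Gamma latent variables. \emph{J. Amer. Statist. Assoc.}, 108.
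\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Watson, N.A. (1973). A theory of subtemperatures in several variables. \emph{Proc. London Math. Soc.}, 26.
\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
{\LARGE\bf Supplementary Materials}
\end{center}

\section{Proof of Theorem \ref{thm:identity}}
\label{sec:proof-identity}
First, we prove (\ref{eq:identity}).
For $\eta\ge0$ and $s>0$, let
\[
G=s^{-1}e^{\eta^2/(3s)},\qquad f(\eta,s)=\eta(1-e^{-2G}).
\]
The partial derivatives of $G$ are
\[
G_s=-\Big(\frac1s+\frac{\eta^2}{3s^2}\Big)G,\qquad G_\eta=\frac{2\eta}{3s}G,\qquad G_{\eta\eta}=\Big(\frac2{3s}+\frac{4\eta^2}{9s^2}\Big)G .
\]
Therefore,
\[
-f_s-\tfrac12f_{\eta\eta}=e^{-2G}\big(-2\eta G_s-2G_\eta+2\eta G_\eta^2-\eta G_{\eta\eta}\big)
=\frac{2\eta^3}{9s^2}\,G(1+4G)e^{-2G}=:\tilde h(\eta,s).
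\]
Also, $f(0,s)=0$ and $f_\eta(0,s)=1-e^{-2/s}$.
Let $F(s)=\int_0^\infty\mathrm N(\eta\mid\xi,s)f(\eta,s)\,d\eta$, where $s$ is the variance.
The normal density solves $\partial_s\mathrm N=\frac12\partial_\eta^2\mathrm N$, so two integrations by parts give
\[
F'(s)=\tfrac12\mathrm N(0\mid\xi,s)(1-e^{-2/s})-\int_0^\infty\mathrm N(\eta\mid\xi,s)\tilde h(\eta,s)\,d\eta .
\]
Since $\eta(1-e^{-2/s})\le f\le\eta$, we have $F(0+)=\max(\xi,0)$.
Since $f\le2\eta G$, we have, with $Z\sim\mathrm N(0,1)$,
\[
F(s)\le\frac2sE\Big[|\xi+\sqrt sZ|\,e^{(Z+\xi/\sqrt s)^2/3}\Big]\to0\quad\text{as }s\to\infty .
\]
Integrate $F'$ over $(0,\infty)$ and use $\int_0^\infty(2\pi s)^{-1/2}(1-e^{-b^2/(2s)})ds=|b|$.
This yields
\[
\int_0^\infty\!\!\int_0^\infty\mathrm N(\eta\mid\xi,s)\tilde h(\eta,s)\,d\eta\,ds=\max(\xi,0)+\frac{\rho(\xi)-|\xi|}2=\la(\xi).
\]
The substitution $\eta=z/\si$, $s=\si^{-2}$ has Jacobian $2\si^{-4}$ and gives $G=q^2$.
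It turns the last display into (\ref{eq:identity}).

Second, let $\xi\le0$.
Then $\phi(z-\si\xi)\le\phi(z)e^{-\si^2\xi^2/2}$ and $(1+4q^2)e^{-2q^2}\le2e^{-q^2}\le2e^{-\si^2}$, so
\[
\phi(z-\si\xi)h(z,\si)\le\frac8{9\sqrt{2\pi}}\,z^3e^{-z^2/6}e^{-(\xi^2+2)\si^2/2}.
\]
This envelope has mass $8/\sqrt{\xi^2+2}\le12/\rho(\xi)\le12\la(\xi)$.
Under it, $z^2$ is gamma and $\si$ is independent and half-normal.
Rejection sampling thus needs at most $12$ proposals on average, and $\omega(\xi)\le12/(\xi^2+2)\le24/\rho(\xi)^2$.

Third, let $\xi>0$ and put $r=z-\si\xi=z-q\xi e^{-z^2/6}$.
For fixed $q$, this is an increasing function of $z>0$ with derivative $1+z\si\xi/3$.
In the coordinates $(r,q)$, where $q>0$ and $r>-q\xi$, the integrand of (\ref{eq:identity}) becomes
\[
\frac49\phi(r)(1+4q^2)e^{-2q^2}A,\qquad A=\frac{z^3e^{z^2/6}}{1+z\si\xi/3}.
\]
If $\si\xi\ge z/3$, then $e^{z^2/6}=q/\si\le3q\xi/z$ and the denominator exceeds $z^2/9$, so $A\le27q\xi$.
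Otherwise $z<3r/2$, and $A\le(27/8)r^3e^{3r^2/8}$.
An envelope on $\bbR\times(0,\infty)$ is therefore
\[
\phi(r)(1+4q^2)e^{-2q^2}\Big\{12q\xi+\frac32\max(r,0)^3e^{3r^2/8}\Big\},
\]
which has mass $9\xi+24\le24\la(\xi)$.
It is a mixture of four fixed distributions.
In each of them $q^2$ is gamma, and $r$ is independent and is either standard normal or the square root of a gamma variable.
A proposal with $r\le-q\xi$ is rejected; otherwise $z$ is recovered by solving one monotone scalar equation.

The envelope also shows that $E[r^2+q^2\mid\xi]\le C$.
If $\si\xi\ge1$, then $z^2=6\log(q/\si)\le6\log_+\xi+6\log_+q$.
Since $\si\xi=z-r$ and $\si\le q$, in all cases
\[
\si\rho(\xi)\le\si\xi+2\si\le\sqrt{6\log_+\xi}+1+\sqrt{6\log_+q}+|r|+2q .
\]
Minkowski's inequality now gives (\ref{eq:omega}).
\hfill$\Box$

\section{Lemmas}
\label{sec:lemmas}
This section contains four lemmas for Theorems \ref{thm:gap} and \ref{thm:many}.
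Write $\pi\propto e^{-U}$, where $U(\bbe)=\|\bbe-\bmu\|_{\bPsi}^2/2+\sum_iU_i(\xi_i)$ and $U_i=n_i\la-y_i\log\la$.
Then
\begin{equation}
U_i'(\xi)=\frac{n_i\la(\xi)-y_i}{\rho(\xi)},\qquad U_i''(\xi)=\frac{2n_i+y_i\xi}{\rho(\xi)^3}. \label{eq:U}
\end{equation}
We use the Brascamp--Lieb inequality in the following form (Bobkov and Ledoux (2000)).
If $\cK$ is convex with nonempty interior and $\nabla^2U$ is positive definite on $\cK$, then every bounded smooth $f$ satisfies
\begin{equation}
\Var_{\pi(\cdot\mid\cK)}(f)\le E_{\pi(\cdot\mid\cK)}\big[\|\nabla f\|^2_{(\nabla^2U)^{-1}}\big]. \label{eq:BL}
\end{equation}

Let $\theta$ be the collection of latent variables in Algorithm \ref{algo:Po}.
With respect to a measure that does not depend on $\bbe$, the density of $\theta\mid\bbe$ is
\[
\exp\Big[\sum_{i=1}^n\big\{(u_i-n_i/2)\xi_i-w_i\xi_i^2/2+U_i(\xi_i)\big\}\Big].
\]
Under $\mathrm{HB}(\xi)$ we have $\si\le q$ and $z\si\le2q$, and hence $\phi(z-\si\xi)\le\phi(z)e^{2q|\xi|}$.
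It follows that $q^2$ has a finite exponential moment, as does $v_i$.
So $(u_i,w_i)$ has a finite moment generating function near the origin, and we may differentiate in $\bbe$ under the integral sign.
The Fisher information of $\theta\mid\bbe$ is
\[
\bI(\bbe)=\sum_{i=1}^nI_i(\xi_i)\x_i\x_i^\top,\qquad I_i(\xi)=y_i\omega(\xi)+\frac{n_i}{2\rho(\xi)}-U_i''(\xi).
\]

\begin{lem}
\label{lem:fisher}
For bounded measurable $g$, let $f(\bbe)=E[g(\theta)\mid\bbe]$ and $V(\bbe)=\Var\{g(\theta)\mid\bbe\}$.
\begin{itemize}
\item[(i)] If $\bm A$ is positive definite and $\bI(\bbe)\le\gamma\bm A$, then $\|\nabla f(\bbe)\|^2_{\bm A^{-1}}\le\gamma V(\bbe)$.
\item[(ii)] Give $\bbe$ any distribution, keeping that of $\theta\mid\bbe$.
If $\Var(f)\le\gamma E[V]$ for all such $g$, then $\Var(F)\le(1+\gamma)E[\Var(F\mid\theta)]$ for all square-integrable $F(\bbe)$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}\ \
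The gradient $\nabla f$ is the conditional covariance of $g$ with the score.
Hence $(\bm e^\top\nabla f)^2\le V\,\bm e^\top\bI\bm e$ for all $\bm e$, and taking $\bm e=\bm A^{-1}\nabla f$ gives (i).
For (ii), the identity $\Var(g)=\Var(f)+E[V]$ shows that the map $g\mapsto f$ has squared norm at most $\gamma/(1+\gamma)$ on functions of mean zero.
Its adjoint $F\mapsto E[F\mid\theta]$ has the same norm, and the claim follows by decomposing $\Var(F)$.
\hfill$\Box$

\begin{lem}
\label{lem:info}
Let $M\ge4$ and $L=\log M$.
Then
\begin{align}
I_i(\xi)&\le Cy_i\frac{1+\log_+\xi}{\rho(\xi)^2}+\frac{n_i}{2\rho(\xi)}&&\text{for all }\xi\in\bbR, \label{eq:Iglobal}\\
I_i(\xi)&\le(6L+C\sqrt L)\,U_i''(\xi)+\frac{n_i}{2\rho(\xi)}&&\text{for }1/2\le\xi\le2M. \label{eq:Ilocal}
\end{align}
\end{lem}

\noindent{\bf Proof.}\ \
The first bound follows from (\ref{eq:omega}) and $-U_i''\le y_i/\rho^2$.
For $\xi\ge1/2$ we have $U_i''\ge y_i\xi/\rho^3\ge0$ and $\rho/\xi\le1+2/\xi^2$.
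Thus
\[
y_i\omega\le(1+2/\xi^2)\big(\sqrt{6\log_+\xi}+C\big)^2U_i'' .
\]
The product of $2/\xi^2$ and the squared factor is bounded on $[1/2,\infty)$, so (\ref{eq:Ilocal}) follows.
\hfill$\Box$

\bigskip
For the next two lemmas, assume the hypotheses of Theorem \ref{thm:gap} with $c_0$ sufficiently small.
Note that $D\ge p+\log(e/\ep)$ and $D\ge1/n_i$.
Since $\la_i^*\ge2$, we also have
\begin{equation}
\la_i^*\le\rho_i^*\le\tfrac54\la_i^*,\qquad\xi_i^*\ge\tfrac35\rho_i^*,\qquad\rho_i^*\ge\tfrac52. \label{eq:star}
\end{equation}
Let $\bde=\bbe-\bbe^*$, $d_i=\x_i^\top\bde$, $\rho_i=\rho(\xi_i)$, and $\la_i=\la(\xi_i)$.
Define
\[
a_i=\frac{d_i}{\rho_i},\qquad\bar a_i=\min(|a_i|,1),\qquad
S=\|\bde\|_{\bPsi}^2+\sum_{i=1}^n\big(y_i|a_i|\bar a_i+m_i\bar a_i^2\big).
\]
Because $|\xi_i|\le\rho_i$, $\rho_i\ge2$, and $\xi_i^*>0$,
\begin{equation}
a_i\le1,\qquad|a_i|\le1+\xi_i^*/2\le\la_i^*=m_i/n_i. \label{eq:arange}
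\end{equation}

\begin{lem}
\label{lem:event}
With probability at least $1-\ep$, the following three statements hold.
\begin{itemize}
\item[(a)] $\widehat{\bH}:=\bPsi+\sum_iy_i\x_i\x_i^\top/\rho_i^{*2}\ge\bH/2$.
\item[(b)] For each $i$, either $y_i\ge m_i/2$ or $m_i\le16\log(4n/\ep)$.
\item[(c)] $\bde^\top\nabla U(\bbe)\ge S/12-CD$ for all $\bbe\in\bbR^p$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}\ \
Let $\alpha>0$ and let $c_1,\dots,c_n$ be constants with $|\alpha c_i|\le1$.
Since $e^x-1-x\le x^2$ on $[-1,1]$, Chernoff's bound gives, for $x>0$,
\begin{equation}
\Pr\Big\{\sum_i(y_i-m_i)c_i\ge\alpha\sum_im_ic_i^2+\frac x\alpha\Big\}\le e^{-x}. \label{eq:chernoff}
\end{equation}

First, fix $\bm e$ with $\|\bm e\|_{\bH}=1$ and let $c_i=\pm(\x_i^\top\bm e/\rho_i^*)^2$.
Then $|c_i|\le\ka^2$ and $\sum_im_ic_i^2\le\ka^2$.
Taking $\alpha=1/(8\ka^2)$ and $x=1/(64\ka^2)$ shows that $|\bm e^\top(\widehat{\bH}-\bH)\bm e|\le1/4$ except with probability $2e^{-x}$.
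The unit sphere of $\|\cdot\|_{\bH}$ has a $1/4$-net of at most $9^p$ points, and the maximum absolute value of a quadratic form on the sphere is at most twice that on the net.
So (a) fails with probability at most $2\cdot9^pe^{-D/(64c_0)}\le\ep/4$.

Second, (\ref{eq:chernoff}) with $\alpha=1/4$ and a single nonzero coefficient $c_i=-1$ gives $\Pr(y_i\le m_i/2)\le e^{-m_i/16}$.
So (b) fails with probability at most $\ep/4$.

Third, by (\ref{eq:U}),
\begin{equation}
\bde^\top\nabla U=\bde^\top\bPsi(\bbe-\bmu)+\sum_i(n_i\la_i-y_i)a_i\ge\frac{\|\bde\|_{\bPsi}^2-D}2+\sum_i(n_i\la_i-y_i)a_i. \label{eq:radial}
\end{equation}
We have $\la_i-\la_i^*=d_i(\la_i+\la_i^*)/(\rho_i+\rho_i^*)$ and $\rho_i^*\le\rho_i+|d_i|$.
Therefore,
\[
(n_i\la_i-y_i)a_i\ge-(y_i-m_i)a_i+\frac{m_ia_i^2}{2+|a_i|}.
\]
If $a_i<0$, the right side equals $-(y_i-m_i)2a_i/(2-a_i)+y_ia_i^2/(2+|a_i|)$.
In either case $a_i^2/(2+|a_i|)\ge|a_i|\bar a_i/3\ge\bar a_i^2/3$.
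It follows that
\begin{equation}
(n_i\la_i-y_i)a_i\ge\frac{y_i|a_i|\bar a_i+m_i\bar a_i^2}6-(y_i-m_i)\psi(a_i), \label{eq:term}
\end{equation}
where
\[
\psi(a)=\begin{cases}a+a^2/6,&0\le a\le1,\\ 2a/(2-a)-\min(a^2,1)/6,&a<0.\end{cases}
\]
The function $\psi$ is increasing, and $|\psi(a_i)|\le3\bar a_i$.

To control the last term of (\ref{eq:term}) uniformly in $\bbe$, let $N=\lceil\sum_im_i\rceil$, and let $\tilde\psi_i$ be $\psi(a_i)$ rounded toward zero to a multiple of $1/N$.
Since $da_i/d\xi_i=(4+\xi_i\xi_i^*)/\rho_i^3$ changes sign once, $\tilde\psi_i$ is a step function of $\xi_i$ with at most $13N$ break points.
The vector $(\tilde\psi_i)_{i=1}^n$ is thus constant on each face of an arrangement of at most $13nN$ hyperplanes.
An arrangement of $k$ hyperplanes in $\bbR^p$ has at most $\sum_{j\le p}2^j\binom kj\le(2k+1)^p$ faces, so the vector takes at most $(27nN)^p$ values.
These values do not depend on the data.
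Apply (\ref{eq:chernoff}) to each of them with $\alpha=1/108$ and $x=p\log(27nN)+\log(4/\ep)\le CD$.
Except with probability $\ep/4$,
\[
\sum_i(y_i-m_i)\tilde\psi_i\le\frac1{12}\sum_im_i\bar a_i^2+CD\quad\text{for all }\bbe .
\]
By (\ref{eq:chernoff}) with $\alpha=c_i=1$, we have $\sum_iy_i\le2N+\log(4/\ep)$ except with probability $\ep/4$.
In that case, replacing $\tilde\psi_i$ by $\psi(a_i)$ changes the left side by at most $\sum_i(y_i+m_i)/N\le CD$.
Combining this with (\ref{eq:radial}) and (\ref{eq:term}) proves (c).
\hfill$\Box$

\bigskip
Define the ellipsoids $\cB_0=\{\bbe:\|\bde\|_{\bH}\le1/(8\ka)\}$ and $\cB=\{\bbe:\|\bde\|_{\bH}\le1/(4\ka)\}$, and the matrix
\[
\bJ(\bbe)=\bPsi+\sum_{i=1}^nj_i(\xi_i)\x_i\x_i^\top,\qquad j_i(\xi)=\frac{y_i}{\rho(\xi)^2}+\frac{y_i+m_i}{\rho(\xi)\rho_i^*}.
\]

\begin{lem}
\label{lem:hardy}
On the event of Lemma \ref{lem:event}, every bounded locally Lipschitz function $f$ that vanishes on $\cB_0$ satisfies
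\[
\int f^2d\pi\le C\ka\sqrt D\int\|\nabla f\|^2_{\bJ^{-1}}d\pi .
\]
\end{lem}

\noindent{\bf Proof.}\ \
Fix $\bbe\notin\cB_0$.
Let $t_i=|d_i|/\rho_i^*$, $A=1+\max_i|a_i|$, and $Q=\bde^\top\bJ(\bbe)\bde$.

First, we bound $S$ from below.
Since $\rho_i\le\rho_i^*+|d_i|$, we have $\bar a_i\ge\min(t_i,1)/2$, and so
\[
4S\ge\|\bde\|_{\bPsi}^2+\sum_im_i\min(t_i,1)^2 .
\]
The right side is nondecreasing along rays from $\bbe^*$.
On the boundary of $\cB_0$ it equals $\|\bde\|^2_{\bH}$, because $t_i\le\ka\|\bde\|_{\bH}\le1$ there.
Hence
\begin{equation}
\frac SD\ge\frac1{256\ka^2D}\ge\frac1{256c_0}\ge1. \label{eq:Slarge}
\end{equation}

Second, we show that
\begin{equation}
A+\max_it_i\le C\sqrt{DS}. \label{eq:A}
\end{equation}
The Schwarz inequality gives $t_i\le\sqrt D\|\bde\|_{\bPsi}\le\sqrt{DS}$.
Suppose that $|a_i|>1$.
If $y_i\ge m_i/2$, then (\ref{eq:arange}) gives $a_i^2\le2y_i|a_i|/n_i\le2DS$.
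Otherwise (b) and (\ref{eq:arange}) give $|a_i|\le16\log(4n/\ep)/n_i\le CD\le C\sqrt{DS}$.

Third, we bound
\[
Q=\|\bde\|_{\bPsi}^2+\sum_iy_ia_i^2+\sum_i(y_i+m_i)|a_i|t_i .
\]
We have $a_i^2\le A|a_i|\bar a_i$.
If $|a_i|\le1/2$, then $\rho_i^*\ge\rho_i-|d_i|\ge\rho_i/2$, so $|a_i|t_i\le2\bar a_i^2$.
If $|a_i|>1/2$, then $|d_i|\le\rho_i+\rho_i^*$ gives $|a_i|t_i\le|a_i|+t_i\le4(A+t_i)\bar a_i^2$.
Since $\sum_i(y_i+m_i)\bar a_i^2\le S$, it follows from (\ref{eq:A}) that
\begin{equation}
Q\le CS\sqrt{DS}. \label{eq:Q}
\end{equation}

Now consider the vector field $\bm b=\bde/\sqrt Q$, for which $\|\bm b\|_{\bJ}=1$.
Since $|j_i'|\le2j_i/\rho$,
\[
\bde^\top\nabla Q=2Q+\sum_ij_i'(\xi_i)d_i^3\ge-2AQ,
\]
and so $\operatorname{div}\bm b\le(p+A)/\sqrt Q$.
For small $c_0$, statement (c) and (\ref{eq:Slarge})--(\ref{eq:Q}) give
\[
\bm b^\top\nabla U-\operatorname{div}\bm b\ge\frac{S/12-C\sqrt{DS}}{\sqrt Q}\ge c\Big(\frac SD\Big)^{1/4}\ge c(\ka^2D)^{-1/4}\quad\text{outside }\cB_0 .
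\]
We may assume that the right side of the asserted inequality is finite.
Apply the divergence theorem to $f^2e^{-U}\bm b$ on large balls.
The boundary terms vanish in the limit, since $f$ and $\bm b$ are bounded and $\pi$ has Gaussian tails.
We obtain
\[
c(\ka^2D)^{-1/4}\int f^2d\pi\le2\int f\,\bm b^\top\nabla f\,d\pi\le2\Big(\int f^2d\pi\Big)^{1/2}\Big(\int\|\nabla f\|^2_{\bJ^{-1}}d\pi\Big)^{1/2},
\]
which proves the lemma.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:gap}}
We work on the event of Lemma \ref{lem:event}, with $L=\log M$.
Let $g$, $f$, and $V$ be as in Lemma \ref{lem:fisher}, and put $\overline V=\int Vd\pi$.
After subtracting a constant from $g$, we may assume that $\int_\cB f\,d\pi=0$.

First, let $\bbe\in\cB$.
Then $|d_i|\le\rho_i^*/4$, so (\ref{eq:star}) gives
\[
\tfrac34\rho_i^*\le\rho_i\le\tfrac54\rho_i^*,\qquad\tfrac12\le\tfrac7{20}\rho_i^*\le\xi_i\le2M .
\]
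By (\ref{eq:U}), $U_i''(\xi_i)\ge y_i/(6\rho_i^{*2})$, and hence $\nabla^2U\ge\widehat{\bH}/6\ge\bH/12$.
Also $n_i/(2\rho_i)\le m_i/\rho_i^{*2}$, so
\[
\sum_i\frac{n_i}{2\rho_i}\x_i\x_i^\top\le\bH\le12\nabla^2U .
\]
Together with (\ref{eq:Ilocal}), this shows that $\bI\le(6L+C\sqrt L)\nabla^2U$ on $\cB$.
By (\ref{eq:BL}) and Lemma \ref{lem:fisher}(i),
\begin{equation}
\int_\cB f^2d\pi\le(6L+C\sqrt L)\overline V. \label{eq:inside}
\end{equation}

Second, for every $\bbe$ we have
\[
\log_+\xi_i\le\log\rho_i\le\log\rho_i^*+\frac{\rho_i}{\rho_i^*}\le2L+\frac{\rho_i}{\rho_i^*},\qquad\frac{n_i}{2\rho_i}\le\frac{m_i}{\rho_i\rho_i^*}.
\]
So (\ref{eq:Iglobal}) gives $\bI\le CL\bJ$, and Lemma \ref{lem:fisher}(i) gives $\|\nabla f\|^2_{\bJ^{-1}}\le CLV$ everywhere.
Let $\chi=\min\{1,\max(8\ka\|\bde\|_{\bH}-1,0)\}$, which is $0$ on $\cB_0$ and $1$ outside $\cB$.
On $\cB$ we have $\bJ\ge(4/5)\bH$, so $\|\nabla\chi\|^2_{\bJ^{-1}}\le80\ka^2$.
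Applying Lemma \ref{lem:hardy} to $\chi f$ and using (\ref{eq:inside}) and $\ka\le1$, we get
\begin{equation}
\int_{\cB^c}f^2d\pi\le C\ka\sqrt D\Big(L\overline V+\ka^2\int_\cB f^2d\pi\Big)\le C\ka\sqrt D\,L\overline V. \label{eq:outside}
\end{equation}

Adding (\ref{eq:inside}) and (\ref{eq:outside}) yields $\Var_\pi(f)\le\{(6+C\ka\sqrt D)L+C\sqrt L\}\overline V$.
The theorem follows from Lemma \ref{lem:fisher}(ii) and (\ref{eq:T}).
\hfill$\Box$

\section{Proof of Theorem \ref{thm:many}}
For part (i), we derive a weak Poincar\'e inequality; see Andrieu, Lee, Power and Wang (2022) for the general method.
We may assume that $\pi(\cK)>0$, since the claim is otherwise trivial.
The set $\cK$ is an intersection of slabs and hence convex.
On it, $3/2\le\xi_i\le2M$ and
\[
\frac{n_i}{2\rho(\xi_i)}\le\frac{y_i}{\la(\xi_i)\rho(\xi_i)}\le CU_i''(\xi_i).
\]
By (\ref{eq:Ilocal}), $\bI\le\gamma\nabla^2U$ on $\cK$, where $\gamma=6\log M+C\sqrt{\log M}$.
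Let the subscript $\cK$ denote conditioning on $\bbe\in\cK$.
By (\ref{eq:BL}) and Lemma \ref{lem:fisher}, every bounded $F$ satisfies $\Var_\cK(F)\le(1+\gamma)E_\cK[\Var_\cK(F\mid\theta)]$.
Moreover,
\[
E[\Var(F\mid\theta)]=\min_gE[\{F(\bbe)-g(\theta)\}^2]\ge\pi(\cK)E_\cK[\Var_\cK(F\mid\theta)].
\]
If $0\le F\le\Gamma$, then centering $F$ at $E_\cK[F]$ gives
\[
\Var(F)\le\pi(\cK)\Var_\cK(F)+\Gamma^2\pi(\cK^c)\le(1+\gamma)E[\Var(F\mid\theta)]+\Gamma^2\pi(\cK^c).
\]
Since $\Var(PF)\le\Var(E[F\mid\theta])=\Var(F)-E[\Var(F\mid\theta)]$, it follows that
\[
\Var(PF)\le\frac{\gamma}{1+\gamma}\Var(F)+\frac{\Gamma^2\pi(\cK^c)}{1+\gamma}.
\]
Iterate this from $F=d\nu/d\pi$, for which $\Var(F)\le\Gamma$, $0\le P^tF\le\Gamma$, and $\Var(P^tF)=\chi^2(\nu P^t\,\|\,\pi)$.
This proves (i).

For part (ii), let $y_0=6\log(2n/\ep^2)$ and $y\sim\mathrm{Po}(m)$ for any $m>0$.
With $k=\max(y_0,2m)$, Markov's inequality for $2^y$ gives $\Pr(y\ge k)\le e^m2^{-k}\le e^{-y_0/6}$.
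The event $y_0\le y<m/2$ is empty unless $m>2y_0$, and then its probability is at most $2^{m/2}e^{-m/2}\le e^{-y_0/6}$.
Under the joint distribution of $\bbe$ and the data, therefore,
\[
E\big[\pi(\cK^c)\,1(\min_iy_i\ge y_0)\big]=\Pr\big(\bbe\notin\cK,\ \min_iy_i\ge y_0\big)\le2ne^{-y_0/6}=\ep^2 .
\]
Markov's inequality completes the proof.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:lower}}
Given an augmentation, write $\beta\mid\theta\sim\mathrm N(\eta,s)$, where the mean $\eta$ and the variance $s$ are functions of $\theta$.
Below, $\Pr$ refers to the joint distribution of $(\beta,\theta)$ given the data.
For $R'>R$, let $s_0=1/(nI^*R')$.

First, we show that it suffices to prove
\begin{equation}
\Pr(s>s_0)\to0\quad\text{in probability} \label{eq:narrow}
\end{equation}
for some $R'>R$, uniformly over the augmentations under consideration.
The model is differentiable in quadratic mean with $I^*>0$, the sample mean $\bar y$ gives uniformly consistent tests, and the prior density is positive and continuous.
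By the Bernstein--von Mises theorem (van der Vaart (1998), Theorem 10.1), the posterior distribution of $\sqrt{nI^*}(\beta-\hat\beta)$ converges to $\mathrm N(0,1)$ in total variation, in probability, where $\hat\beta=\beta^*+(\bar y-\La^*)/\La'(\beta^*)$.
Let $F$ be $\sqrt{nI^*}(\beta-\hat\beta)$ clipped to the interval $[-b,b]$.
Then $\Var(F\mid\theta)\le\min(nI^*s,b^2)$, so (\ref{eq:T}) gives
\[
\frac1T\le\frac{1/R'+b^2\Pr(s>s_0)}{\Var_\pi(F)}.
\]
For a large fixed $b$, the limit of $\Var_\pi(F)$ exceeds $R/R'$.
So (\ref{eq:narrow}) implies that $T\ge R$ with probability tending to one.

Second, choose $R'\in(R,R_\La(\beta^*))$ and $\xi$ with $\mathrm{KL}(\xi)>R'I^*(\xi-\beta^*)^2/2$.
Consider the event $\mathcal G=\{s>s_0,\ |\beta-\eta|\le n^{1/4}\sqrt s\}$.
On $\mathcal G$,
\[
\log\frac{\mathrm N(\beta\mid\eta,s)}{\mathrm N(\xi\mid\eta,s)}=\frac{(\xi-\beta)^2+2(\xi-\beta)(\beta-\eta)}{2s}\le\frac{(\xi-\beta)^2}{2s_0}+\frac{n^{1/4}|\xi-\beta|}{\sqrt{s_0}}=:\Delta(\beta).
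\]
The function $x\mapsto E[\mathrm N(x\mid\eta,s)1(s>s_0)]$ is continuous and is at most $\pi(x)$ almost everywhere, hence everywhere.
Integrating over $\theta$ with $\beta$ fixed therefore gives $\pi(\beta)\Pr(\mathcal G\mid\beta)\le\pi(\xi)e^{\Delta(\beta)}$.
Thus, uniformly for $\beta$ in a bounded set,
\[
\frac1n\log\Pr(\mathcal G\mid\beta)\le\bar y\log\frac{\La(\xi)}{\La(\beta)}-\La(\xi)+\La(\beta)+\frac{R'I^*(\xi-\beta)^2}2+O(n^{-1/4}).
\]
The right side does not depend on the augmentation.
Its main term is continuous in $(\beta,\bar y)$ and is negative at $(\beta^*,\La^*)$ by the choice of $\xi$.
Since $\bar y\to\La^*$ and the posterior concentrates at $\beta^*$, we get $\Pr(\mathcal G)\to0$.
Also $\Pr(|\beta-\eta|>n^{1/4}\sqrt s)\le n^{-1/2}$.
This proves (\ref{eq:narrow}) uniformly over all exact normal augmentations.

Third, consider Hamura's algorithm, for which $1/s\ge\sum_iw_i$.
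Given $\beta$, the $w_i$ are independent, and the gamma and inverse Gaussian moments give
\[
E[w_i\mid\beta]=\frac{1+y_i\la}{2\rho},\qquad\Var(w_i\mid\beta)=\frac{1+y_i\la}{2\rho^3}+\frac{y_i\la^2}{4\rho^2}\le1+y_i,
\]
where $\la$ and $\rho$ are evaluated at $\beta$.
By Chebyshev's inequality and the identity $1+\la^2=\la\rho$, we have $n^{-1}\sum_iw_i\to\la(\beta^*)/2$ in probability.
Since $I^*=\la(\beta^*)/\rho(\beta^*)^2$, (\ref{eq:narrow}) holds for every $R'<\rho(\beta^*)^2/2$.
As $\rho>\la$, we may take $R=\la(\beta^*)^2/2$.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:minimax}}
We may assume that $\overline R<\infty$.
Let $L=\log M$, $k(x)=e^x-1-x$, and $g(\tau)=\La^{-1}(m_0e^\tau)$.
An increasing affine change of the argument of $\La$ leaves $\overline R$ unchanged, so we may assume that $g(0)=0$ and $g(L)=1$.
For $\beta^*=g(\tau)$ and $\xi=g(\tau')$, we have $I^*=\La^*/g'(\tau)^2$ and $\mathrm{KL}(\xi)=\La^*k(\tau'-\tau)$.
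Hence, for $0\le\tau\le L$ and all $\tau'$ in the domain of $g$,
\begin{equation}
2k(\tau'-\tau)g'(\tau)^2\le\overline R\,\{g(\tau')-g(\tau)\}^2. \label{eq:key}
\end{equation}

For part (i), let $\ell=\sqrt L$ and suppose that $L$ is large.
Take $\tau'=L$ in (\ref{eq:key}).
Since $k(x)\ge e^x/2$ for $x\ge2$, we get $g'(\tau)\le\overline R^{1/2}e^{-(L-\tau)/2}$ on $[0,L-\ell]$, and so
\[
g(L-\ell)\le2\overline R^{1/2}e^{-\ell/2}.
\]
Next take $\tau'=0$.
Since $k(-\tau)\ge\tau-1$, we get $(\log g)'\le[\overline R/\{2(L-\ell-1)\}]^{1/2}$ on $[L-\ell,L]$, and so
\[
-\log g(L-\ell)\le\ell\Big\{\frac{\overline R}{2(L-\ell-1)}\Big\}^{1/2}.
\]
Combining these bounds, either $\overline R\ge L$ or
\[
\overline R\ge\frac{L-\ell-1}2\Big\{1-\frac{\log(4L)}\ell\Big\}^2=\Big\{\frac12-o(1)\Big\}L .
\]

For part (ii), $g$ is convex, so $g'(L)\ge1/L$.
Let $\tau'=\log\{\La(-1)/m_0\}$, so that $g(\tau')=-1$.
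Concavity of $\log\La$ gives $\tau'\le-1/g'(0)$.
Since $L\ge1$, it follows that $k(\tau'-L)\ge L-\tau'-1\ge1/g'(0)$.
Then (\ref{eq:key}) with $\tau=L$ yields $1/g'(0)\le2\overline RL^2$.
On the other hand, (\ref{eq:key}) for the pair $(0,L)$ yields $2k(L)g'(0)^2\le\overline R$.
Therefore $2k(L)\le4\overline R^{\,3}L^4$.
Since $k(L)=M-1-\log M$, this proves (ii).
\hfill$\Box$

\end{document}
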